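\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\QED}{\hfill\ensuremath{\blacksquare}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\begin{document}
\title{An Elementary Proof of Non-Asymptotic Error Bounds for Classical Spectrum Estimators with $L$-mixing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bartlett and Welch methods estimate a power spectral density by averaging over $k$ segments of a time series. Zheng and Lamperski proved that, for $L$-mixing data with unknown mean, the batch and online forms of these estimators concentrate at rate $O(1/\sqrt{k})$ in every $L_q$ norm, with explicit constants. We give a short, self-contained proof of their result. The moment inequality on which it depends is obtained from a telescoping sum, with no differentiation, induction, or Gr\"onwall-type lemma, and no derived process has to be shown to be $L$-mixing. The resulting bounds imply the original ones for all values of the parameters. They are linear in the mixing constant and grow as the square root of the number of overlapping segments.
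\end{abstract}

\section{Introduction}

The power spectral density describes how the variance of a signal is distributed over frequency. When no parametric model is available, it is commonly estimated by the Bartlett or Welch method, which cuts the record into segments and averages their periodograms \cite{stoica}.

The large-sample behavior of non-parametric estimators is classical \cite{stoica,liu}, while finite-sample guarantees are recent. They were given for smoothed periodograms in \cite{fiecas}, for lag-window estimators in \cite{zhang}, and for the Bartlett and Welch estimators with Gaussian or linearly filtered sub-Gaussian data in \cite{lamperski}. Zheng and Lamperski then treated $L$-mixing data, a class due to Gerencs\'er \cite{gerencser} that also contains nonlinear models. Their first bound \cite{zl0} assumed zero mean and carried a factor of $\log\log k$. The main result of \cite{zl}, also presented in \cite[Ch.~5]{thesis}, removes that factor and allows the mean to be estimated. This is the result that we reprove.

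Most of the work in \cite{zl} goes into a vector form of Gerencs\'er's moment inequality for weighted sums. The sum is embedded in continuous time, the $p$th power of its norm is differentiated twice, and the resulting nonlinear integral inequality is solved with a lemma quoted from \cite{gerencser}. The segment transforms and their outer products are then shown to be $L$-mixing, the latter by a proposition quoted from \cite{zl0}. One could instead use the discrete-time inequality of Dedecker and Merlev\`ede \cite{dm}, which extends work of Rio \cite{rio} and of Dedecker and Doukhan \cite{dd}. That would only move the difficulty, since its proof combines a second-order Taylor formula, an induction, and a nonlinear differential inequality.

Our contribution is a proof that needs none of these steps. It rests on two observations.
\begin{itemize}
\item The nonlinear inequality arises because one tracks the $p$th moment of the partial sums. We track their \emph{squared $L_p$ norm}. Its increments are controlled by the normalized duality map, which is globally Lipschitz. The quantity being estimated then never returns on the right side, and the moment inequality takes one display, \eqref{eq:telescope}.
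\item That display uses only conditional expectations given the past, whose norms decrease with the lag. Thus the outer products can be handled by one estimate, summed over all lags and divided by the segment spacing.
\end{itemize}
The only outside facts used are basic properties of conditional expectation and the inequalities of Bernoulli, H\"older, Minkowski, Jensen, and Markov. From \cite{zl0,zl} we keep two ideas: approximating a segment by its conditional expectation given the future, and comparing each algorithm with its known-mean version. The sources of the other ingredients are given in Remark~\ref{rem:credit}.

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:results} states the error bounds. The moment inequality is established in Section~\ref{sec:moment}. Sections~\ref{sec:support} and~\ref{sec:main} deduce the supporting lemmas and the main results from it. Section~\ref{sec:example} tests the bounds on an example, and Section~\ref{sec:conclusion} concludes.

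\section{Problem Setup}\label{sec:setup}

\subsection{Notation}

Bold symbols are random, and $A^\star$ is the conjugate transpose of $A$. We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. Both come from the real inner product $\langle x,z\rangle=\operatorname{Re}\operatorname{tr}(x^\star z)$. We set $\|\bx\|_{L_p}=(\bbE\|\bx\|^p)^{1/p}$. For random vectors, the identity $\bx\bx^\star-\bz\bz^\star=\bx(\bx-\bz)^\star+(\bx-\bz)\bz^\star$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:outer}
\|\bx\bx^\star-\bz\bz^\star\|_{L_p}\le\left(\|\bx\|_{L_{2p}}+\|\bz\|_{L_{2p}}\right)\|\bx-\bz\|_{L_{2p}}.
\end{equation}

\subsection{Problem and Algorithm}

Let $\by[t]\in\mathbb{R}^n$, $t\ge0$, be stationary with mean $\mu$. Fix a segment length $M$, a spacing $1\le K\le M$, and a frequency $s$. A nonzero window $v\in\mathbb{R}^M$ determines the weights $w_t=v_te^{-j2\pi ts}/\|v\|$, $0\le t<M$. This is the Welch method, and a constant window with $K=M$ gives the Bartlett method. We suppress $s$, since the only property of the weights that we use is $\sum_t|w_t|^2=1$. Define
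\[
\hat{\by}_i=\sum_{t=0}^{M-1}w_t\by[iK+t],\qquad
\bar{\by}_i=\frac1M\sum_{t=0}^{M-1}\by[iK+t],\qquad
h=\sum_{t=0}^{M-1}w_t,
\]
and note that $|h|\le\sum_t|w_t|\le\sqrt M$. The mean is estimated by $\hat{\bmu}_0=0$ and $\hat{\bmu}_k=\frac1k\sum_{i=0}^{k-1}\bar{\by}_i$ for $k\ge1$. The two algorithms of \cite{zl} are:
\begin{itemize}
\item \textit{Batch Algorithm:}
\begin{equation}\label{eq:batch}
\hat{\bPhi}_k=\frac1k\sum_{i=0}^{k-1}(\hat{\by}_i-h\hat{\bmu}_k)(\hat{\by}_i-h\hat{\bmu}_k)^\star .
\end{equation}
\item \textit{Online Algorithm:}
\begin{equation}\label{eq:online}
\hat{\bPhi}_k=\frac1k\sum_{i=0}^{k-1}(\hat{\by}_i-h\hat{\bmu}_i)(\hat{\by}_i-h\hat{\bmu}_i)^\star .
\end{equation}
\end{itemize}
In \cite{zl}, the running averages in the online algorithm are written as recursions with step size $1/(k+1)$, of which \eqref{eq:online} is the solution. If the mean is known, it replaces every mean estimate and the two algorithms coincide.

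As in \cite{zl}, errors are measured from
\[
\bar\Phi=\bbE[\tilde{\by}_i\tilde{\by}_i^\star],\qquad\text{where}\quad
\tilde{\by}_i=\hat{\by}_i-h\mu=\sum_{t=0}^{M-1}w_t(\by[iK+t]-\mu).
\]
The deterministic gap between $\bar\Phi$ and the spectral density is a separate question, treated in \cite[Prop.~2]{zl}.

\subsection{Background on $L$-mixing Processes}

Let $(\cF_t)_{t\ge0}$ be an increasing and $(\cF_t^+)_{t\ge0}$ a decreasing sequence of $\sigma$-algebras, with $\cF_t$ independent of $\cF_t^+$ for each $t$. Put
\[
M_p(\by)=\sup_{t\ge0}\|\by[t]\|_{L_p},\qquad
\gamma_p(\tau,\by)=\sup_{t\ge\tau}\left\|\by[t]-\bbE[\by[t]\mid\cF^+_{t-\tau}]\right\|_{L_p},\qquad
\Gamma_{d,p}(\by)=\sum_{\tau=0}^\infty\gamma_p(\tau,\by).
\]
The process is \emph{$L$-mixing} if each $\by[t]$ is $\cF_t$-measurable and $M_p(\by)$ and $\Gamma_{d,p}(\by)$ are finite for all $p\ge1$. We assume this throughout.

For a real number $q\ge1$, we abbreviate $\gamma(\tau)=\gamma_{4q}(\tau,\by)$ and
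\begin{equation}\label{eq:constants}
m=M_{4q}(\by-\mu),\qquad \Gamma=\Gamma_{d,4q}(\by),\qquad
\sigma=\sqrt{6(4q-1)m\Gamma},\qquad \rho=\lceil M/K\rceil .
\end{equation}
Since $\by[t]$ is independent of $\cF_t^+$, we have $\gamma(0)=m$. Any $M$ consecutive integers contain at most $\rho$ multiples of $K$, so each sample belongs to at most $\rho$ segments.

\subsection{Properties of Transformed Data}

The next lemma contains all that we need about the dependence between segments. It is proved in Section~\ref{sec:support}.

\begin{lemma}\label{lem:transformed}
{\it Let $\bZ_i=\tilde{\by}_i\tilde{\by}_i^\star-\bar\Phi$ and $\cG_i=\cF_{(i+\rho)K}$. Then $\bZ_i$ is $\cG_i$-measurable. For each $q\ge1$ there are numbers $\theta_\ell$, with $\theta_0=2\sigma^2$ and $\sum_{\ell\ge0}\theta_\ell\le5\rho\sigma^2$, such that
\[
\left\|\bbE[\bZ_i\mid\cG_{i-\ell}]\right\|_{L_{2q}}\le\theta_\ell\qquad\text{for all }0\le\ell\le i.
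\]}
\end{lemma}

\section{Convergence Analysis}\label{sec:results}

\subsection{Convergence of Mean Estimates}

The estimated mean enters the algorithms through $\be_k=h(\hat{\bmu}_k-\mu)$.

\begin{lemma}\label{lem:mean}
{\it For all $k\ge1$ and $q\ge1$, we have $\|\be_k\|_{L_{4q}}\le\sigma\min\{1,\sqrt{\rho/k}\}$.}
\end{lemma}

\subsection{Main Results}

The following bounds hold for every stationary $L$-mixing sequence, every integer $k\ge1$, and every real $q\ge1$, with $\sigma$ and $\rho$ from \eqref{eq:constants}.

\begin{theorem}\label{thm:batch}
{\it The batch algorithm \eqref{eq:batch} satisfies
\[
\|\hat{\bPhi}_k-\bar\Phi\|_{L_{2q}}\le\left(8\sqrt{2q-1}+3\right)\sigma^2\sqrt{\frac\rho k}.
\]}
\end{theorem}

\begin{theorem}\label{thm:online}
{\it The online algorithm \eqref{eq:online} satisfies
\[
\|\hat{\bPhi}_k-\bar\Phi\|_{L_{2q}}\le\left(8\sqrt{2q-1}+6\right)\sigma^2\sqrt{\frac\rho k}
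+\frac{2\sigma\sqrt M\|\mu\|+M\|\mu\|^2}{k}.
\]}
\end{theorem}

\begin{corollary}\label{cor:known}
{\it If the mean is known, then $\|\hat{\bPhi}_k-\bar\Phi\|_{L_{2q}}\le8\sqrt{2q-1}\,\sigma^2\sqrt{\rho/k}$.}
\end{corollary}

These bounds contain Theorems~1 and~2 and Corollary~1 of \cite{zl}, including their constants. Since $\lfloor(M-1)/K\rfloor+1=\rho$, those constants are
\[
c_{1,2q}=4\sqrt{(4q-1)M_{4q}(\by)\Gamma},\qquad
c_{2,2q}=\rho\,(2c_{1,2q}+\Gamma),\qquad
c_{2q}=\rho\,c_{1,2q}.
\]

\begin{corollary}[Zheng and Lamperski]\label{cor:original}
{\it Let $B_q=4\sqrt{6(2q-1)c_{1,2q}^3c_{2,2q}}$. Then $\|\hat{\bPhi}_k-\bar\Phi\|_{L_q}$ is at most
\begin{align*}
&\frac{B_q+2c_{1,2q}c_{2q}+c_{2q}^2}{\sqrt k}&&\text{for the batch algorithm,}\\
&\frac{B_q+6c_{1,2q}c_{2q}+2c_{2q}^2}{\sqrt k}+\left(M_{4q}(\by)^2+2c_{1,2q}M_{4q}(\by)\right)\frac Mk&&\text{for the online algorithm,}\\
&\frac{B_q}{\sqrt k}&&\text{if the mean is known.}
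\end{align*}
If the mean is known and zero, the last bound holds with $c_{1,2q}$ and $c_{2,2q}$ replaced by $\tilde c_{1,2q}=c_{1,2q}/\sqrt2$ and $\tilde c_{2,2q}=\rho\,(2\tilde c_{1,2q}+\Gamma)$.}
\end{corollary}

\begin{remark}
The coefficients of $1/\sqrt k$ in the first two bounds of Corollary~\ref{cor:original} grow like $\Gamma^{5/4}$ and like $\rho^2$. In Theorems~\ref{thm:batch} and~\ref{thm:online} they grow like $\Gamma$ and $\sqrt\rho$.
\end{remark}

\begin{remark}
The high-probability bound \cite[Thm.~3]{zl} follows in the usual way, as in \cite{zl0}. Suppose that one of the bounds above is at most $f_kq^\beta$ for all $q\ge1$, where $f_k,\beta>0$. Given $\nu\in(0,1)$, take $q=\max\{1,\beta^{-1}\ln\nu^{-1}\}$. Markov's inequality gives
$\mathbb{P}\big(\|\hat{\bPhi}_k-\bar\Phi\|>f_ke^\beta q^\beta\big)\le e^{-\beta q}\le\nu$.
\end{remark}

\section{A Variation on the Classical Moment Inequality}\label{sec:moment}

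Let $p\ge2$ and $p'=p/(p-1)$. For a random vector or matrix $\bx\in L_p$, the normalized duality map is
\[
J(\bx)=\left(\frac{\|\bx\|}{\|\bx\|_{L_p}}\right)^{p-2}\bx,\qquad J(0)=0.
\]
The denominator is deterministic, so $J(\bx)$ is measurable with respect to any $\sigma$-algebra for which $\bx$ is. Directly from the definition, $\|J(\bx)\|_{L_{p'}}=\|\bx\|_{L_p}$ and $\bbE\langle J(\bx),\bx\rangle=\|\bx\|_{L_p}^2$.

\begin{lemma}\label{lem:duality}
{\it For all $\bx,\bz\in L_p$,
\begin{align}
\|\bx\|_{L_p}^2-\|\bz\|_{L_p}^2&\le2\,\bbE\langle J(\bx),\bx-\bz\rangle,\label{eq:convex}\\
\|J(\bx)-J(\bz)\|_{L_{p'}}&\le3(p-1)\|\bx-\bz\|_{L_p}.\label{eq:lipschitz}
\end{align}}
\end{lemma}

{\it Proof.}
H\"older's inequality gives $2\bbE\langle J(\bx),\bz\rangle\le2\|\bx\|_{L_p}\|\bz\|_{L_p}\le\|\bx\|_{L_p}^2+\|\bz\|_{L_p}^2$, which rearranges to \eqref{eq:convex}.

For \eqref{eq:lipschitz}, assume $p>2$, as $J$ is the identity when $p=2$. Bernoulli's inequality $\lambda^{p-1}\ge1-(p-1)(1-\lambda)$ says that
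\begin{equation}\label{eq:bernoulli}
\lambda-\lambda^{p-1}\le(p-2)(1-\lambda)\qquad(0\le\lambda\le1).
\end{equation}
Let $\phi(x)=\|x\|^{p-2}x$. If $\|x\|=1$ and $\|z\|=\lambda\le1$, then $\phi(x)=x$ and $1-\lambda\le\|x-z\|$, so
$\|\phi(x)-\phi(z)\|\le\|x-z\|+\lambda-\lambda^{p-1}\le(p-1)\|x-z\|$.
By scaling and symmetry, all $x$ and $z$ satisfy
\begin{equation}\label{eq:pointwise}
\|\phi(x)-\phi(z)\|\le(p-1)\max\{\|x\|,\|z\|\}^{p-2}\|x-z\|.
\end{equation}

We scale \eqref{eq:lipschitz} in the same way, so that $\|\bx\|_{L_p}=1$ and $\|\bz\|_{L_p}=\lambda\le1$. Then
\[
J(\bx)-J(\bz)=\big(\phi(\bx)-\phi(\bz)\big)-(1-\lambda^{p-2})J(\bz).
\]
Since $\bbE\max\{\|\bx\|,\|\bz\|\}^p\le2$, the bound \eqref{eq:pointwise} and H\"older's inequality with $\frac1{p'}=\frac{p-2}p+\frac1p$ show that the first term has $L_{p'}$ norm at most $2(p-1)\|\bx-\bz\|_{L_p}$. The second has $L_{p'}$ norm $\lambda-\lambda^{p-1}$, which is at most $(p-2)\|\bx-\bz\|_{L_p}$ by \eqref{eq:bernoulli}.
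\QED

\begin{lemma}\label{lem:sum}
{\it Let $(\bx_t)_{t\ge0}$ be a sequence in $L_p$ adapted to an increasing family $(\cG_t)_{t\ge0}$. Suppose that $\|\bbE[\bx_t\mid\cG_r]\|_{L_p}\le\theta_{t-r}$ for all $0\le r\le t$, where $(\theta_\ell)$ is summable. Then for all $a_0,\dots,a_T\in\mathbb{C}$,
\[
\Big\|\sum_{t=0}^Ta_t\bx_t\Big\|_{L_p}^2\le6(p-1)\,\theta_0\Big(\sum_{\ell=0}^\infty\theta_\ell\Big)\sum_{t=0}^T|a_t|^2 .
\]}
\end{lemma}

{\it Proof.}
Let $\bS_t=\sum_{r=0}^ta_r\bx_r$ and $\bS_{-1}=0$. The increment $\bD_r=J(\bS_r)-J(\bS_{r-1})$ is $\cG_r$-measurable. Since $\|\bx_r\|_{L_p}\le\theta_0$, the bound \eqref{eq:lipschitz} gives $\|\bD_r\|_{L_{p'}}\le3(p-1)\theta_0|a_r|$. Sum \eqref{eq:convex} over the pairs $(\bS_t,\bS_{t-1})$, substitute $J(\bS_t)=\sum_{r=0}^t\bD_r$, and apply H\"older's inequality:
\begin{equation}\label{eq:telescope}
\begin{aligned}
\|\bS_T\|_{L_p}^2\le2\sum_{t=0}^T\bbE\langle J(\bS_t),a_t\bx_t\rangle
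&=2\sum_{0\le r\le t\le T}\bbE\big\langle\bD_r,\,a_t\bbE[\bx_t\mid\cG_r]\big\rangle\\
&\le6(p-1)\theta_0\sum_{0\le r\le t\le T}\theta_{t-r}|a_r||a_t|.
\end{aligned}
\end{equation}
For each lag $\ell=t-r$, the Cauchy--Schwarz inequality gives $\sum_r|a_r||a_{r+\ell}|\le\sum_t|a_t|^2$.
\QED

To check the hypothesis of Lemma~\ref{lem:sum}, we use the following fact. If $\bz$ is independent of a $\sigma$-algebra $\cG$, then $\bbE[\bz-\bbE\bz\mid\cG]=0$. As conditional expectation contracts $L_p$ norms, every $\bx\in L_p$ satisfies
\begin{equation}\label{eq:independent}
\left\|\bbE[\bx-\bbE\bx\mid\cG]\right\|_{L_p}\le\left\|(\bx-\bz)-\bbE[\bx-\bz]\right\|_{L_p}\le2\|\bx-\bz\|_{L_p}.
\end{equation}

\begin{corollary}\label{cor:linear}
{\it For all $q\ge1$ and $a_0,\dots,a_T\in\mathbb{C}$,
\[
\Big\|\sum_{t=0}^Ta_t(\by[t]-\mu)\Big\|_{L_{4q}}\le\sigma\Big(\sum_{t=0}^T|a_t|^2\Big)^{1/2}.
\]
In particular, $\|\tilde{\by}_i\|_{L_{4q}}\le\sigma$ for all $i$.}
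\end{corollary}

{\it Proof.}
For $r\le t$, the variable $\bbE[\by[t]\mid\cF_r^+]$ is independent of $\cF_r$ and has the same mean as $\by[t]$. The first inequality of \eqref{eq:independent} thus gives $\|\bbE[\by[t]-\mu\mid\cF_r]\|_{L_{4q}}\le\gamma(t-r)$. Apply Lemma~\ref{lem:sum} with $p=4q$ and $\theta_\ell=\gamma(\ell)$, recalling that $\gamma(0)=m$.
\QED

\begin{remark}\label{rem:credit}
The statements in this section are not new. For centered sequences, Lemma~\ref{lem:sum} follows from \cite[Thm.~2.1]{dm}, with the better constant $2$ in place of $6$. Its hypothesis is a mixingale condition in the sense of McLeish \cite{mcleish}. Telescoping twice, first the moment and then its gradient, is the strategy of \cite{gerencser,rio,dd,dm}. The Lipschitz continuity of $J$ is a standard fact of Banach space geometry \cite{chidume}, and smoothness of a squared norm is a standard tool for martingales \cite{pinelis}. The simplification comes from telescoping $J$ in place of $\phi$, which we have not seen done for this inequality.
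\end{remark}

\section{Proofs of Supporting Lemmas}\label{sec:support}

\subsection{Proof of Lemma~\ref{lem:transformed}}

Measurability holds because $iK+M-1\le(i+\rho)K$. For integers $d\ge0$, let
\[
\delta(d)=\sup_{i:\,iK\ge d}\left\|\bbE[\bZ_i\mid\cF_{iK-d}]\right\|_{L_{2q}}.
\]
By the tower property, $\delta$ is nonincreasing.

Fix $i$ with $iK\ge d$ and let $\bu=\bbE[\tilde{\by}_i\mid\cF^+_{iK-d}]$. Jensen's inequality and the triangle inequality give
\[
\|\bu\|_{L_{4q}}\le\|\tilde{\by}_i\|_{L_{4q}}\le m\sqrt M,\qquad
\|\tilde{\by}_i-\bu\|_{L_{4q}}\le\sum_{t=0}^{M-1}|w_t|\gamma(d+t).
\]
Since $\bu\bu^\star$ is independent of $\cF_{iK-d}$, we can apply \eqref{eq:independent} with $\bx=\tilde{\by}_i\tilde{\by}_i^\star$ and $\bz=\bu\bu^\star$, followed by \eqref{eq:outer}. This yields
\[
\delta(d)\le4m\sqrt M\sum_{t=0}^{M-1}|w_t|\gamma(d+t),\qquad\text{and hence}\qquad
\sum_{d\ge0}\delta(d)\le4Mm\Gamma .
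\]

For $\ell\le\rho$, take $\theta_\ell=2\sigma^2$, which bounds $\|\bZ_i\|_{L_{2q}}$ by Corollary~\ref{cor:linear}. For $\ell>\rho$, we have $\cG_{i-\ell}=\cF_{iK-(\ell-\rho)K}$, so we take $\theta_\ell=\delta((\ell-\rho)K)$. By monotonicity, this value is at most the average of the $K$ values of $\delta$ that precede it. Therefore
\[
\sum_{\ell\ge0}\theta_\ell\le2(\rho+1)\sigma^2+\frac{4Mm\Gamma}{K}\le5\rho\sigma^2,
\]
where the last step uses $\rho\ge1$, $M/K\le\rho$, and $4m\Gamma\le\sigma^2$.
\QED

\subsection{Proof of Lemma~\ref{lem:mean}}

Each sample lies in at most $\min\{k,\rho\}$ of the first $k$ segments. So $\hat{\bmu}_k=\sum_ta_t\by[t]$, where $\sum_ta_t=1$ and $0\le a_t\le\min\{k,\rho\}/(kM)$. It follows that $\sum_ta_t^2\le\min\{1,\rho/k\}/M$. Now use Corollary~\ref{cor:linear} and $|h|\le\sqrt M$.
\QED

\section{Proofs of Main Results}\label{sec:main}

\subsection{Proof of Theorems~\ref{thm:batch} and~\ref{thm:online} and Corollary~\ref{cor:known}}

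When the mean is known, the error is $\frac1k\sum_{i=0}^{k-1}\bZ_i$. Lemmas~\ref{lem:transformed} and~\ref{lem:sum}, with $p=2q$ and weights $1/k$, give
\begin{equation}\label{eq:known}
\Big\|\frac1k\sum_{i=0}^{k-1}\bZ_i\Big\|_{L_{2q}}
\le\sqrt{\frac{6(2q-1)\cdot2\sigma^2\cdot5\rho\sigma^2}{k}}
\le8\sqrt{2q-1}\,\sigma^2\sqrt{\frac\rho k}.
\end{equation}
This is Corollary~\ref{cor:known}.

Centering segment $i$ at $\hat{\bmu}_r$ replaces $\tilde{\by}_i$ by $\hat{\by}_i-h\hat{\bmu}_r=\tilde{\by}_i-\be_r$. By \eqref{eq:outer} and Corollary~\ref{cor:linear}, the resulting change in the outer product has $L_{2q}$ norm at most
\[
\varepsilon_r=\left(2\sigma+\|\be_r\|_{L_{4q}}\right)\|\be_r\|_{L_{4q}}.
\]
For $r\ge1$, Lemma~\ref{lem:mean} gives $\varepsilon_r\le3\sigma^2\sqrt{\rho/r}$. Since $\be_0=-h\mu$, we also have $\varepsilon_0\le2\sigma\sqrt M\|\mu\|+M\|\mu\|^2$.

The batch algorithm uses $r=k$ in every term, which adds at most $\varepsilon_k$ to \eqref{eq:known}. This proves Theorem~\ref{thm:batch}. The online algorithm uses $r=i$, which adds at most $\frac1k\sum_{i=0}^{k-1}\varepsilon_i$. Since $\sum_{i=1}^{k-1}i^{-1/2}\le2\sqrt k$, this is at most $\varepsilon_0/k+6\sigma^2\sqrt{\rho/k}$, which proves Theorem~\ref{thm:online}.
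\QED

\subsection{Proof of Corollary~\ref{cor:original}}

The $L_q$ norm is at most the $L_{2q}$ norm, so it remains to compare constants. We have $\|\mu\|\le M_{4q}(\by)$ and $m\le2M_{4q}(\by)$, so $\sigma\le c_{1,2q}$. Consequently $c_{2,2q}\ge2\rho\sigma$ and $c_{2q}\ge\rho\sigma$, and
\[
B_q\ge4\sqrt{12(2q-1)\rho}\,\sigma^2\ge8\sqrt{2q-1}\,\sigma^2\sqrt\rho,\qquad
c_{2q}^2\ge c_{1,2q}c_{2q}\ge\sigma^2\sqrt\rho .
\]
Together with $\sqrt M\le M$, these inequalities give the three bounds term by term. If $\mu=0$, then $m=M_{4q}(\by)$, so $\sigma\le\tilde c_{1,2q}$ and the same comparison applies.
\QED

\section{Example}\label{sec:example}

An autoregression shows that, for $q=1$, the order $m\Gamma\sqrt{\rho/k}$ in Corollary~\ref{cor:known} cannot be improved. The proofs above do not depend on this section.

Let $\by[t]=\eta\by[t-1]+\sqrt{1-\eta^2}\,\bzeta[t]$ be stationary, where $0<\eta<1$ and the $\bzeta[t]$, $t\in\mathbb{Z}$, are independent standard Gaussians. Let $\cF_t$ be generated by the noise up to time $t$, and $\cF_t^+$ by the noise after time $t$. Then $\gamma(\tau)=3^{1/4}\eta^\tau$, so $m\Gamma=\sqrt3/(1-\eta)$.

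Take $s=0$, a constant window, $M=\rho K$, and $k\ge\rho$. As $K\to\infty$, dominated convergence gives
\[
\bbE[\tilde{\by}_i\tilde{\by}_r]=\sum_{\tau\in\mathbb{Z}}\eta^{|\tau|}\Big(1-\frac{|\tau-(i-r)K|}{M}\Big)_+
\longrightarrow\frac{1+\eta}{1-\eta}\Big(1-\frac{|i-r|}{\rho}\Big)_+,
\]
where $x_+=\max\{x,0\}$. Since the data are Gaussian, the known-mean estimator has variance $2k^{-2}\sum_{i,r<k}(\bbE[\tilde{\by}_i\tilde{\by}_r])^2$. For each $i$, at least $\rho/2$ indices $r$ satisfy $|i-r|\le\rho/2$. Hence
\[
\lim_{K\to\infty}\|\hat{\bPhi}_k-\bar\Phi\|_{L_2}\ge\frac{1+\eta}{2(1-\eta)}\sqrt{\frac\rho k}\ge\frac{m\Gamma}{2\sqrt3}\sqrt{\frac\rho k},
\]
while Corollary~\ref{cor:known} gives the upper bound $144\,m\Gamma\sqrt{\rho/k}$.

\section{Conclusion and Future Work}\label{sec:conclusion}

The batch and online bounds of Zheng and Lamperski follow from one telescoping inequality, applied first to the data and then to the outer products of the segment transforms. The same argument improves their dependence on the mixing constant and on the overlap.

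We have favored short proofs over small numerical constants, and the example leaves a wide gap between the upper and lower constants. Narrowing that gap and finding the best dependence on $q$ are left for future work.

\begin{thebibliography}{99}

\bibitem{stoica} P. Stoica and R. L. Moses, \emph{Spectral Analysis of Signals}. Pearson Prentice Hall, 2005.

\bibitem{liu} W. Liu and W. B. Wu, ``Asymptotics of spectral density estimates,'' \emph{Econometric Theory}, vol.~26, no.~4, pp.~1218--1245, 2010.

\bibitem{fiecas} M. Fiecas, C. Leng, W. Liu, and Y. Yu, ``Spectral analysis of high-dimensional time series,'' \emph{Electronic Journal of Statistics}, vol.~13, pp.~4079--4101, 2019.

\bibitem{zhang} D. Zhang and W. B. Wu, ``Convergence of covariance and spectral density estimates for high-dimensional locally stationary processes,'' \emph{The Annals of Statistics}, vol.~49, no.~1, pp.~233--254, 2021.

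\bibitem{lamperski} A. Lamperski, ``Nonasymptotic pointwise and worst-case bounds for classical spectrum estimators,'' \emph{IEEE Transactions on Signal Processing}, vol.~71, pp.~4273--4287, 2023.

\bibitem{gerencser} L. Gerencs\'er, ``On a class of mixing processes,'' \emph{Stochastics}, vol.~26, no.~3, pp.~165--191, 1989.

\bibitem{zl0} Y. Zheng and A. Lamperski, ``Non-asymptotic analysis of classical spectrum estimators with $L$-mixing time-series data,'' arXiv:2410.02951, 2024.

\bibitem{zl} Y. Zheng and A. Lamperski, ``Non-asymptotic analysis of classical spectrum estimators for $L$-mixing time-series data with estimated means,'' arXiv:2504.00217, 2025.

\bibitem{thesis} Y. Zheng, ``Non-asymptotic convergence under mixing data: Variants of stochastic gradient descent and methods in time series analysis,'' Ph.D. thesis, University of Minnesota, 2026, arXiv:2612.34904.

\bibitem{dm} J. Dedecker and F. Merlev\`ede, ``Moment bounds for dependent sequences in smooth Banach spaces,'' \emph{Stochastic Processes and their Applications}, vol.~125, 2015, arXiv:1404.0563.

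\bibitem{rio} E. Rio, \emph{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}. Springer, 2000.

\bibitem{dd} J. Dedecker and P. Doukhan, ``A new covariance inequality and applications,'' \emph{Stochastic Processes and their Applications}, vol.~106, no.~1, pp.~63--80, 2003.

\bibitem{mcleish} D. L. McLeish, ``A maximal inequality and dependent strong laws,'' \emph{The Annals of Probability}, vol.~3, no.~5, pp.~829--839, 1975.

\bibitem{chidume} C. Chidume, \emph{Geometric Properties of Banach Spaces and Nonlinear Iterations}. Springer, 2009.

\bibitem{pinelis} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{The Annals of Probability}, vol.~22, no.~4, pp.~1679--1706, 1994.

\end{thebibliography}
\end{document}
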